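\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\XX}{\mathfrak X}
\newcommand{\jj}{\mathbf j}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tod}{\stackrel{d}{\to}}

\begin{document}

\begin{center}
{\bf\Large Necessary and sufficient conditions in limit theorems for canonical $U$-statistics of stationary observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Exact conditions are found under which normalized canonical $U$-statistics of any order, based on a weakly dependent stationary sequence with marginal law $F$, converge to the Hermite series of Rubin and Vitale. We first treat a class containing all finitely dependent sequences, $\psi$-mixing sequences with a logarithmic rate, and Gaussian ARMA sequences. In this class, convergence holds for \emph{all} square integrable canonical kernels of orders up to $m$ if and only if the bivariate distributions have square integrable densities and, for $3\le k\le m$, the $k$-variate distributions satisfy $P(A)\le C\,F^k(A)^{1/k}$. A criterion for every order is also obtained under $\varphi$-mixing; for $m=2$ it requires the limit covariance operator to be a Hilbert--Schmidt perturbation of the identity. Finally, we describe all arrays of expansion coefficients for which convergence holds throughout the $\varphi$-mixing class of Borisov and Volodko. This answers their question on the role of absolute summability.

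\smallskip
\noindent{\bf keywords}: stationary sequence, mixing, multiple orthogonal series, canonical $U$-statistics, necessary and sufficient conditions.
\end{abstract}

\section{Introduction. Preliminary results}

This paper determines when canonical $U$-statistics of a weakly dependent stationary sequence have the limit behavior known for independent observations. We begin with the definitions and the classical result.

Let $\{X_j;\ j\in\mathbb Z\}$ be a strictly stationary sequence with values in a standard Borel space $\XX$, and let $F$ be the law of $X_1$. We write $\|f\|$ for the norm of $L_2(\XX^k,F^k)$. A \emph{kernel of order $k$} is a real Borel function $f$ on $\XX^k$ with $\|f\|<\infty$. It is defined at every point, since dependent observations may visit $F^k$-null sets. For a multi-index $\jj=(j_1,\dots,j_k)$, put $X_\jj=(X_{j_1},\dots,X_{j_k})$. \emph{The entries of $\jj$ are always pairwise distinct.}

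\begin{definition}
A kernel is \emph{canonical} if its integral with respect to $F$ in any one variable vanishes for almost all values of the other variables. Its normalized $U$-statistic is
\[
U_n(f)=n^{-k/2}\sum_{\jj\in[1,n]^k}f(X_\jj).
\]
The $V$-statistic $V_n(f)$ is the same sum with coinciding subscripts allowed.
\end{definition}

Every kernel $g$ has a Hoeffding decomposition
\begin{equation}\label{hoef}
g=\sum_{A\subset\{1,\dots,k\}}g_A,\qquad \|g_A\|\le\|g\|,
\end{equation}
where $g_\varnothing$ is a constant and, for $A\ne\varnothing$, $g_A$ is a canonical kernel in the variables indexed by $A$. We choose the versions so that (\ref{hoef}) holds everywhere.

Let $e_0\equiv1,e_1,e_2,\dots$ be an orthonormal basis of $L_2(\XX,F)$. A canonical kernel is the mean square sum of a series
\begin{equation}\label{series}
f(t_1,\dots,t_k)=\sum_{i_1,\dots,i_k\ge1}f_{i_1\dots i_k}\,e_{i_1}(t_1)\cdots e_{i_k}(t_k).
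\end{equation}
Denote by $f_d$ the partial sum over $i_1,\dots,i_k\le d$. Given a centered Gaussian sequence $\{\tau_i\}$, put
\begin{equation}\label{eta}
\eta(f)=\sum_{i_1,\dots,i_k\ge1}f_{i_1\dots i_k}\prod_{i\ge1}H_{\nu_i}(\tau_i).
\end{equation}
Here $\nu_i$ is the multiplicity of $i$ among $i_1,\dots,i_k$, and $H_\nu$ are the monic Hermite polynomials of the standard normal law. The sum is understood as the limit in probability of $\eta(f_d)$.

For independent observations, Rubin and Vitale \cite{RV} proved that
\begin{equation}\label{lim}
U_n(f)\tod\eta(f)
\end{equation}
for every canonical kernel, with independent standard normal $\tau_i$. Gin\'e and Zinn \cite{GZ} showed that no other symmetric function has stochastically bounded statistics $U_n(f)$. So the independent case is completely understood.

For $\varphi$-mixing observations and $k=2$, relation (\ref{lim}), now with correlated $\tau_i$, was stated by Eagleson \cite{Ea}. Borisov and Volodko \cite{BV} found that his statement needs an additional hypothesis, and they introduced the following one.

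\smallskip
{\bf (AC)} {\sl For every $\jj$, the law of $X_\jj$ is absolutely continuous with respect to $F^k$.}
\smallskip

They proved (\ref{lim}) for kernels of any order $m$, assuming (AC), the mixing rate $\sum_q\varphi^{1/2}(q)<\infty$, the bound $\sup_i\E|e_i(X_1)|^m<\infty$, and
\begin{equation}\label{abs}
\sum_{i_1,\dots,i_m\ge1}|f_{i_1\dots i_m}|<\infty .
\end{equation}
A $1$-dependent example in \cite{BV} shows that summability of the diagonal coefficients cannot simply be dropped. The role of (\ref{abs}) off the diagonals was left open.

There are two ways to make this question precise. For which \emph{sequences} does (\ref{lim}) hold for all canonical kernels, as in the independent case? For which \emph{coefficients} does it hold for all the sequences considered in \cite{BV}? We answer both, for kernels of every order.

The convergence itself always comes from the following standard argument \cite{RV,BV}. The real work lies in deciding when (\ref{tail}) is true.

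\begin{proposition}\label{p1}
Let $\{X_j\}$ be ergodic, and let $\{n^{-1/2}\sum_{j=1}^ne_i(X_j)\}_{i\ge1}$ converge to $\{\tau_i\}$ in the sense of finite-dimensional distributions. Then $U_n(f_d)\tod\eta(f_d)$ for each $d$. If, moreover,
\begin{equation}\label{tail}
\lim_{d\to\infty}\sup_n\PP\big(|U_n(f-f_d)|>\varepsilon\big)=0\quad\text{for all }\varepsilon>0,
\end{equation}
then the series $(\ref{eta})$ converges and $(\ref{lim})$ holds.
\end{proposition}

\begin{proof}
By inclusion--exclusion over coincidences of subscripts, $U_n(e_{i_1}\otimes\dots\otimes e_{i_k})$ is a linear combination of products indexed by the partitions of $\{1,\dots,k\}$. A block $A$ of a partition contributes the factor $n^{-|A|/2}\sum_{j=1}^n\prod_{a\in A}e_{i_a}(X_j)$. For $|A|=2$, this factor tends to a Kronecker symbol by the ergodic theorem. For $|A|\ge3$, it tends to zero in probability, because $n^{-1/2}\max_{1\le j\le n}|e_i(X_j)|$ does. Hence the limit is the same polynomial in $\{\tau_i\}$ as for independent observations, namely the product in (\ref{eta}).

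Applying this to $f_{d'}-f_d$ and using (\ref{tail}), we see that $\eta(f_d)$ is a Cauchy sequence in probability. Relation (\ref{lim}) follows by approximation.
\end{proof}

\section{The main results: criteria for weakly dependent observations}

We first fix the dependence coefficients (see \cite{Br}). For $q\ge1$, call $\{X_j;\ j\le0\}$ the \emph{past} and $\{X_j;\ j\ge q\}$ the \emph{future}.

\begin{definition}
The coefficient $\varphi(q)$ is the supremum of $|\PP(B\mid A)-\PP(B)|$ over past events $A$ of positive probability and future events $B$. The coefficient $\rho(q)$ is the maximal correlation of the past and the future. The coefficient $\beta(q)$ is the largest difference, over measurable sets, between their joint law and the product of their laws.
\end{definition}

\begin{definition}
Suppose that this joint law has a density $\varrho_q$ with respect to the product law. For $1\le r\le\infty$, let $\chi_r(q)$ be the norm of $\varrho_q-1$ in $L_r$ of the product law. If there is no density, put $\chi_r(q)=\infty$.
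\end{definition}

All these coefficients are nonincreasing in $q$. Moreover, $\beta\le\varphi$, $\rho\le2\varphi^{1/2}$, $\rho\le\chi_2$, and $\chi_\infty$ is the $\psi$-mixing coefficient. We work under one of two conditions.

\smallskip
$\boldsymbol{(\Phi)}$ \ $\sum_{q\ge1}\varphi^{1/2}(q)<\infty$.

\smallskip
$\boldsymbol{(\Psi_m)}$ \ {\sl For some $r>m$ and some $l_0$, we have $\chi_r(2^{l_0})<\infty$ and $\sum_{l\ge l_0}\chi_2(2^l)<\infty$.}
\smallskip

Condition $(\Phi)$ is the one used in \cite{Ea,BV}. Condition $(\Psi_m)$ puts no restriction on short-range dependence. It holds for all $m$ if the sequence is finitely dependent, or if $\psi(q)=O((\log q)^{-1-\varepsilon})$ as $q\to\infty$ for some $\varepsilon>0$.

Under either condition, the central limit theorem holds for all centered functions in $L_2(\XX,F)$ (Theorem~A below). The limit covariances define a bounded operator $\Sigma$ on the space of such functions:
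\[
(\Sigma g,h)=\lim_{n\to\infty}\frac1n\,\E\sum_{j=1}^ng(X_j)\sum_{j=1}^nh(X_j).
\]
From now on, $\{\tau_i\}$ is the centered Gaussian sequence with $\E\tau_i\tau_j=(\Sigma e_i,e_j)$.

The exact substitutes for (AC) turn out to be the following.

\smallskip
{\bf (AC$_2$)} {\sl For every $j\ge1$, the law of $(X_0,X_j)$ has a density in $L_2(\XX^2,F^2)$.}

\smallskip
{\bf (AC$_k$)}, $k\ge3$. {\sl For every $\jj=(j_1,\dots,j_k)$, there is a constant $C_\jj$ such that}
\[
\PP(X_\jj\in A)\le C_\jj\,F^k(A)^{1/k}\quad\text{\sl for all Borel sets }A\subset\XX^k .
\]

\begin{theorem}\label{t1}
Let $m\ge2$ and let $(\Psi_m)$ hold. The following assertions are equivalent:
\begin{enumerate}
\item[\rm(a)] relation $(\ref{lim})$ holds for every canonical kernel of order $k\le m$ and every basis;
\item[\rm(b)] the sequence $\{U_n(f)\}$ is bounded in probability for every canonical kernel of order $k\le m$;
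\item[\rm(c)] conditions {\rm(AC$_2$)}, \dots, {\rm(AC$_m$)} hold.
\end{enumerate}
In this case, there is a constant $C$ such that, for all these kernels and all $\lambda>0$,
\begin{equation}\label{weak}
\sup_n\PP\big(|U_n(f)|>\lambda\|f\|\big)\le C\lambda^{-2/k}.
\end{equation}
\end{theorem}

\begin{remark}
For rectangles $A$, the inequality in (AC$_k$) holds with constant $1$ under any dependence, since $\min_lF(A_l)\le\prod_lF(A_l)^{1/k}$. The condition asks that this trivial bound extend to all sets. Equivalently, the density of $X_\jj$ belongs to weak $L_{k/(k-1)}$. Thus the required integrability decreases as the order grows. Order two is exceptional: there, weak $L_2$ is not enough.
\end{remark}

\begin{remark}
Theorem~\ref{t1} gives (\ref{lim}) for all canonical kernels of all orders for every stationary Gaussian ARMA sequence. Indeed, such a sequence is a finite moving average of an autoregression. The past and future of the latter have boundedly many nonzero canonical correlations, which decay exponentially in $q$. So $(\Psi_m)$ holds for all $m$. Next, if $R$ is the correlation matrix of $X_\jj$, then the density of $X_\jj$ belongs to $L_s(F^k)$ exactly when the largest eigenvalue of $R$ is less than $s/(s-1)$. For $s=k/(k-1)$ this is automatic, because $R$ is nonsingular and has trace $k$. H\"older's inequality then gives (AC$_k$).
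\end{remark}

\begin{remark}\label{hier}
Each order $k\ge3$ brings a new obstruction. Take independent fair bits $\varepsilon_j$ and mark the interval $[t,t+k-1]$ whenever $(\varepsilon_t,\dots,\varepsilon_{t+k-1})=(1,0,\dots,0)$. Marked intervals are disjoint. Given the bits, fill them independently with vectors in $[0,1)^k$ having density $h(x_1+\dots+x_k\bmod1)$, where $h(u)=(1-a)u^{-a}$ and $0<a<1$. Fill all other places with independent uniform variables.

The resulting sequence is finitely dependent and satisfies (AC), and any $k-1$ of its members are independent. In particular, the $\tau_i$ are independent and standard, and (\ref{lim}) holds in all orders below $k$. The density of $k$ consecutive observations is $1-2^{-k}+2^{-k}h$. Therefore (\ref{lim}) holds for all canonical kernels of order $k$ if and only if $a\le1-1/k$. For $1/2\le a\le1-1/k$, this includes kernels with $\E|f(X_1,\dots,X_k)|=\infty$.
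\end{remark}

Condition $(\Phi)$ gives no control of densities at any distance, and so all multi-indices have to be considered together. In place of (AC$_k$), we use a Chebyshev-type bound in the law of large numbers for nonnegative kernels.

\smallskip
{\bf (L$_k$)} {\sl There is a constant $C$ such that, for all $n$, all $\lambda\ge2$, and all kernels $g\ge0$ of order $k$ with $\|g\|\le1$,}
\[
\PP\Big(n^{-k}\sum_{\jj\in[1,n]^k}g(X_\jj)>\lambda\Big)\le\frac{C}{n\lambda^{2/k}} .
\]

\begin{theorem}\label{t2}
Let $m\ge2$ and let $(\Phi)$ hold. Then each of the assertions {\rm(a)} and {\rm(b)} of Theorem~$\ref{t1}$ is equivalent to the following one:
\begin{enumerate}
\item[\rm(c$'$)] $\Sigma-I$ is a Hilbert--Schmidt operator, and {\rm(L$_k$)} holds for $3\le k\le m$.
\end{enumerate}
In this case, $(\ref{weak})$ holds as well. In particular, $(\ref{lim})$ holds for all bivariate canonical kernels if and only if
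\[
\sum_{i,j\ge1}(\E\tau_i\tau_j-\delta_{ij})^2<\infty .
\]
\end{theorem}

The last statement concerns the setting of Eagleson. It assumes nothing about densities: (AC) is a consequence of the condition on the limit covariances. In both counterexamples of \cite{BV} one has $\Sigma=\frac32I$ on an infinite-dimensional space.

We turn to the second question. Let $\{f_{i_1\dots i_m}\}$ be a symmetric square summable array. On finitely supported real sequences $x$, it defines the polynomial
\[
p_f(x)=\sum f_{i_1\dots i_m}x_{i_1}\cdots x_{i_m}.
\]
Call an orthonormal system $\{e_i\}_{i\ge1}$ of centered functions \emph{admissible} if $\sup_i\E|e_i(X_1)|^m<\infty$; completeness is not required. Given such a system, $f$ denotes any kernel with expansion (\ref{series}).

\begin{theorem}\label{t3}
For $m\ge2$, the following properties of the array are equivalent:
\begin{enumerate}
\item[\rm(a)] relation $(\ref{lim})$ holds for every stationary sequence satisfying $(\Phi)$ and {\rm(AC)}, and every admissible system;
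\item[\rm(b)] $\{U_n(f)\}$ is bounded in probability for every $(m-1)$-dependent stationary sequence satisfying {\rm(AC)}, and every admissible system;
\item[\rm(c)] there are a nonnegative definite matrix $\Gamma$ of finite trace and a summable sequence $\mu_i\ge0$ such that, for all finitely supported $x$,
\begin{equation}\label{dom}
|p_f(x)|\le(\Gamma x,x)^{m/2}+\sum_i\mu_i|x_i|^m .
\end{equation}
\end{enumerate}
Under {\rm(c)}, for each admissible system the kernel has a version for which $(\ref{lim})$ holds under $(\Phi)$ alone, without {\rm(AC)}. For this version, also $V_n(f)\tod\sum f_{i_1\dots i_m}\tau_{i_1}\cdots\tau_{i_m}$.
\end{theorem}

\begin{remark}
Condition (\ref{abs}) implies (\ref{dom}) with $\Gamma=0$, by the inequality of arithmetic and geometric means. So Theorem~\ref{t3} contains the $\varphi$-mixing part of \cite[Theorem~1]{BV}. For $m=2$, condition (\ref{dom}) says exactly that the matrix $(f_{ij})$ is of trace class.

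Off-diagonal coefficients do matter. Consider $p_f(x)=\sum_j\lambda_jx_{mj+1}\cdots x_{mj+m}$, whose array vanishes on all diagonals. It satisfies (\ref{dom}) only if $\sum|\lambda_j|<\infty$. To see this, fill finitely many blocks of $x$ with random signs, conditioned so that the product in the $j$th block has the sign of $\lambda_j$. Then $\E(\Gamma x,x)\le2\operatorname{tr}\Gamma$, and (\ref{dom}) bounds the partial sums of $\sum|\lambda_j|$.

On the other hand, for $m\ge3$, condition (\ref{dom}) admits kernels that satisfy (\ref{abs}) in no basis. Random signs give symmetric $\pm1$ arrays on $\{1,\dots,d\}^m$ whose multilinear forms have Euclidean norm $O(\sqrt d)$. Multiply such an array by $d^{-(m+1)/2}$. It then satisfies (\ref{dom}) with $\Gamma=CI/d$, while its projective tensor norm is at least $cd^{m/2-1}$. A suitably weighted direct sum gives the example.
\end{remark}

\begin{remark}
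The earlier results on canonical statistics of dependent observations known to us give sufficient conditions. Borisov and Bystrov \cite{BB} avoid (\ref{abs}) under $\psi$-mixing with a power rate and bounded finite-dimensional densities. Finitely dependent sequences are studied separately in \cite{BV2}. Denker and Gordin \cite{DG} work with kernels in projective tensor powers of $L_p$ spaces. Leucht \cite{Le} and Beutner and Z\"ahle \cite{BZ} use Lipschitz and bounded variation conditions, respectively. The approach of Yoshihara \cite{Yo} rests on moments of the kernel under the joint laws of the observations; see \cite{Gi} for recent results on absolutely regular sequences. By Remark~\ref{hier}, such moments need not exist here. Square integrability of a bivariate density is also the threshold in a different problem, the detection of dependence in a broken sample \cite{BH,JWX}. The $\alpha$-mixing case of \cite{BV} is not treated in this paper.

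As for the methods, cutting a multi-index at a large gap and comparing with the product law goes back to \cite{Yo}. The first term in (\ref{dom}) corresponds to the Sazonov topology \cite{Sa}, and our minimax step is the argument behind Pietsch's domination theorem \cite{Pi}. The sequence with repeated values in the proof of Theorem~\ref{t3} modifies an example from \cite{BV}.
\end{remark}

\section{Proof of Theorems 1, 2, and 3}

We use two known results on sums of weakly dependent random variables.

\begin{thmA}[\cite{Ib}]
Let $\sum_l\rho(2^l)<\infty$ and let $g\in L_2(\XX,F)$ be centered. Then the variance of $n^{-1/2}\sum_{j=1}^ng(X_j)$ has a finite limit $\sigma^2\ge0$, and these sums converge in distribution to the centered normal law with variance $\sigma^2$.
\end{thmA}

\begin{thmB}[\cite{Ut}]
Under $(\Phi)$, for each $m\ge2$ there is a constant $C$ such that every centered $g$ satisfies
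\[
\E\Big|\sum_{j=1}^ng(X_j)\Big|^m\le C\big(n\E|g(X_1)|^m+n^{m/2}\|g\|^m\big).
\]
\end{thmB}

Both $(\Phi)$ and $(\Psi_m)$ imply ergodicity and the hypothesis of Theorem~A. By the Cram\'er--Wold device, Proposition~\ref{p1} applies. By the uniform boundedness principle,
\begin{equation}\label{var}
\E\Big(\sum_{j=1}^ng(X_j)\Big)^2\le Cn\|g\|^2\quad\text{for all centered }g .
\end{equation}

We also need an elementary fact, valid under any dependence. If $0<\theta<1$ and $\PP(|Y_b|>t)\le c_bt^{-\theta}$ for all $t>0$, then
\begin{equation}\label{sum}
\PP\Big(\sum_b|Y_b|>t\Big)\le\frac1t\sum_b\E\min(|Y_b|,t)\le\frac{t^{-\theta}}{1-\theta}\sum_bc_b .
\end{equation}

Theorems \ref{t1} and \ref{t2} are proved together; we speak of case $(\Psi)$ and case $(\Phi)$. Below, the letters $q$, $Q$, and $N$ denote powers of two. Fix $Q$ so large that $\rho(Q)\le1/4$, and also $\chi_r(Q)<\infty$ in case $(\Psi)$ and $\varphi(Q)\le1/4$ in case $(\Phi)$. Positive constants $C$ and $c$ may depend on the sequence, on $m$, on $Q$, and on fixed exponents, but never on the kernel or the sample size. In case $(\Phi)$, the monotonicity of $\beta$ gives, for sums over powers of two,
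\begin{equation}\label{beta}
\sum_qq\beta^{1/2}(q)<\infty,\qquad\sum_qq^2\beta(q)<\infty .
\end{equation}

A \emph{box of order $k$ and size $n$} is a product $B=I_1\times\dots\times I_k$ of intervals of integers, all lying in one interval of length $n$. Put $S_B(f)=\sum_{\jj\in B}f(X_\jj)$. We say that {\bf(B$_k$)} holds if, for all $n$, all such boxes, and all canonical kernels with $\|f\|\le1$,
\[
\E S_B^2(f)\le Cn\ \ \text{if }k=1,\qquad \E|S_B(f)|\le Cn\ \ \text{if }k=2,
\]
and, if $k\ge3$,
\begin{equation}\label{Bk}
\PP\big(|S_B(f)|>t\big)\le Cn\,t^{-2/k}\quad\text{for all }t>0 .
\end{equation}
Property (B$_1$) is (\ref{var}). For every $k$, property (B$_k$) implies (\ref{Bk}). Hence it implies (\ref{weak}), (\ref{tail}), and (\ref{lim}). Applied to multiples of the indicator of a null set, it also gives (AC) in order $k$.

We now sort the multi-indices by scale. A \emph{$q$-cell} is an interval $[aq,(a+1)q)$, $a\in\mathbb Z$. Call $\jj$ \emph{$q$-near} if the numbers $\lfloor j_l/q\rfloor$ differ from one another by at most $2k$. A $q$-near multi-index is $2q$-near. Say that $\jj$ has \emph{scale $q$} if it is $2q$-near but not $q$-near. These properties depend only on the $q$-cells containing the entries of $\jj$.

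Thus the set of all multi-indices is partitioned into $Q$-near products of $Q$-cells, which we call \emph{near products}, and products of $q$-cells of scale $q$, where $q=Q,2Q,\dots$. A product of scale $q$ is a box of size $(4k+2)q$. A box of size $n$ meets at most $Cn/q$ such products, and none if $q>n$. It meets at most $Cn$ near products.

In a product $D$ of scale $q$, the extreme cells are more than $2k$ cells apart. So some cell between them is not a factor of $D$. The first such cell divides the factors into a left and a right group. Let $P_D$ be the joint law of the observations in the cells of $D$. Let $P_D^*$, with expectation $\E_D^*$, be the law obtained by making the two groups independent. Let $w_D\in[0,1]$ be the density of the measure $P_D\wedge P_D^*$ with respect to $P_D$. Then
\begin{equation}\label{w}
\E\,w_DY\le\E_D^*Y\ \ \text{for }Y\ge0,\qquad\E(1-w_D)\le\beta(q),
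\end{equation}
where $Y$ is any function of these observations.

\begin{lemma}\label{lprod}
Let $k\ge2$ and let {\rm(B$_a$)} hold for all $a<k$. Suppose that $0<\gamma<2/(k-1)$, or that $\gamma=k=2$. Then, for every product $D$ of scale $q$, every box $B$, and every canonical kernel of order $k$,
\[
\E_D^*|S_{D\cap B}(f)|^\gamma\le Cq^{k\gamma/2}\|f\|^\gamma .
\]
\end{lemma}

\begin{proof}
For a box $B'$ of order $a<k$ and size $n$, and a canonical kernel $h$, property (B$_a$) gives
\begin{equation}\label{mom}
\E|S_{B'}(h)|^\gamma\le Cn^{a\gamma/2}\|h\|^\gamma .
\end{equation}
This extends to kernels with values in a separable Hilbert space. Indeed, let $h_l$ be the coordinates of $h$. Apply (\ref{mom}) to finite sums $\sum\zeta_lh_l$ with independent standard normal $\zeta_l$, average over the $\zeta_l$, and use monotone convergence.

Write $D\cap B=B'\times B''$ according to the left and right groups, of orders $a$ and $k-a$. Then $S_{D\cap B}(f)=S_{B''}(h)$, where $h(y)=\sum_{\jj\in B'}f(X_\jj,y)$. By (AC) in order $a$, the function $h$ is almost surely a canonical kernel. Under $P_D^*$, condition on the left group and apply (\ref{mom}); this gives the bound $Cq^{(k-a)\gamma/2}\E\|h\|^\gamma$. Finally, $h$ is the sum over $B'$ of the canonical $L_2(F^{k-a})$-valued kernel $x\mapsto f(x,\cdot)$. Hence $\E\|h\|^\gamma\le Cq^{a\gamma/2}\|f\|^\gamma$.
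\end{proof}

\begin{lemma}\label{lunif}
If $\{U_n(f)\}$ is bounded in probability for each canonical kernel of order $k$, then it is so uniformly over such kernels with $\|f\|\le1$.
\end{lemma}

\begin{proof}
We first check (AC). Suppose that the law of some $X_\jj$ charges an $F^k$-null set $A$. This law has no atoms in $A$, because the coordinates of an atom are atoms of $F$. So $A$ contains disjoint sets $A_1,A_2,\dots$, each of them charged by this law. By ergodicity, choose $n_l$ so that, with probability at least $1/2$, some shift $\jj'\in[1,n_l]^k$ of $\jj$ has $X_{\jj'}\in A_l$. The kernel $f=\sum_l l\,n_l^{k/2}\one_{A_l}$ vanishes almost everywhere and is therefore canonical. But $\PP(U_{n_l}(f)\ge l)\ge1/2$, a contradiction.

By (AC), each $U_n$ is a continuous linear map from the Hilbert space of canonical kernels to the space of random variables with convergence in probability. The Banach--Steinhaus theorem completes the proof.
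\end{proof}

The next lemma settles the bivariate case.

\begin{lemma}\label{ltwo}
The following are equivalent: {\rm(i)} $\{U_n(f)\}$ is bounded in probability for each bivariate canonical kernel; {\rm(ii)} {\rm(AC$_2$)} holds in case $(\Psi)$, and $\Sigma-I$ is a Hilbert--Schmidt operator in case $(\Phi)$; {\rm(iii)} {\rm(B$_2$)} holds.
\end{lemma}

\begin{proof}
Clearly (iii) implies (i). Let $P_j$ be the law of $(X_0,X_j)$.

\emph{{\rm(ii)} implies {\rm(iii)}.} In case $(\Phi)$, the series $\sum_{j\ne0}(P_j-F^2)$ converges in total variation. Its sum has zero marginals, and it represents the form $((\Sigma-I)g,h)$ on bounded centered functions. By (ii), this sum has a square integrable density. The negative part of $P_j-F^2$ has mass at most $\beta(|j|)$ and a density at most $1$. The $L_2$ norm of this density is thus at most $\beta^{1/2}(|j|)$, which is summable. Consequently,
\begin{equation}\label{kappa}
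\sum_{j\ne0}(P_j-F^2)_+\ \text{ has a density }\ \kappa\in L_2(\XX^2,F^2).
\end{equation}
In particular, (AC$_2$) holds in both cases.

Let $f$ be canonical with $\|f\|\le1$, and let $B$ have size $n$. By (AC$_2$), the contribution of the near products to $S_B(f)$ has absolute mean at most $Cn$. For a product $D$ of scale $q$, write
\[
S_{D\cap B}(f)=Y_D+Z_D,\qquad Y_D=w_DS_{D\cap B}(f).
\]

By (\ref{w}) and Lemma~\ref{lprod}, $\E Y_D^2\le Cq^2$. The products of scale $q$ split into a bounded number of classes, in each of which they occupy intervals separated by gaps of length at least $q$. If $Y'$ and $Y''$ are separated by such a gap, then $\Var(Y'+Y'')\le\frac54(\Var Y'+\Var Y'')$. Since $\log_2\frac54<\frac13$, repeated halving gives
\[
\E\Big|\sum_{D\text{ of scale }q}(Y_D-\E Y_D)\Big|\le C(n/q)^{2/3}q .
\]
The sum of these bounds over the scales $q\le n$ is at most $Cn$.

Next, $\E_D^*S_{D\cap B}(f)=0$. Hence $\E Y_D=-\int S_{D\cap B}(f)\,d(P_D^*-P_D)_+$, whereas $\E|Z_D|=\int|S_{D\cap B}(f)|\,d(P_D-P_D^*)_+$. In case $(\Psi)$, the Cauchy--Schwarz inequality and Lemma~\ref{lprod} give
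\[
|\E Y_D|+\E|Z_D|\le Cq\chi_2(q).
\]
The sum over all $D$ is at most $Cn\sum_{q\ge Q}\chi_2(q)\le Cn$.

In case $(\Phi)$, the measure $(P_D^*-P_D)_+$ is bounded by $P_D^*$ and has mass at most $\beta(q)$. So $|\E Y_D|\le Cq\beta^{1/2}(q)$. For $Z_D$, use the identity
\[
(P_D-P_D^*)_+=(P_D-P_D^*)+(P_D^*-P_D)_+ .
\]
Project it onto a pair of coordinates $(i,j)\in D$. The first term becomes $P_{j-i}-F^2$. The second becomes a measure bounded by $F^2$ with mass at most $\beta(q)$. Therefore
\[
\E|Z_D|\le\sum_{(i,j)\in D\cap B}\int|f|\,d(P_{j-i}-F^2)_++q^2\beta^{1/2}(q).
\]
By (\ref{kappa}) and (\ref{beta}), the sum of $|\E Y_D|+\E|Z_D|$ over all $D$ is at most $n\|\kappa\|+Cn\sum_qq\beta^{1/2}(q)\le Cn$. This proves (B$_2$).

\emph{{\rm(i)} implies {\rm(ii)}.} In case $(\Psi)$, the above bounds for $Y_D$ and $Z_D$ did not use (AC$_2$). By Lemma~\ref{lunif}, the sum of $f(X_\jj)$ over the $Q$-near $\jj\in[1,n]^2$ is therefore $O_P(n)$, uniformly over canonical $f$ with $\|f\|\le1$. The lower terms in (\ref{hoef}) contribute $O(n)$ in mean. So the same is true for all kernels $g\ge0$ with $\|g\|\le1$. By the ergodic theorem, $\E g(X_0,X_j)\le C$ for all these $g$ and $1\le j\le Q$. Thus $P_j$ has a square integrable density. Since $Q$ may be arbitrarily large, (AC$_2$) follows.

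In case $(\Phi)$, let $f$ be a finite sum of the form (\ref{series}) with $\|f\|\le1$. By Proposition~\ref{p1} and Lemma~\ref{lunif}, the variable $\eta=\sum f_{ij}(\tau_i\tau_j-\delta_{ij})$ satisfies $\PP(|\eta|>C)\le10^{-3}$, with $C$ independent of $f$. A Gaussian polynomial of degree at most two has $\E\eta^4\le81(\E\eta^2)^2$ \cite[Chapter~5]{Ja}. The Paley--Zygmund inequality then gives $\PP(\eta^2\ge\E\eta^2/2)\ge1/324$. Hence $\E\eta^2\le2C^2$, and
\[
\Big|\sum f_{ij}(\E\tau_i\tau_j-\delta_{ij})\Big|=|\E\eta|\le\sqrt2\,C .
\]
So $\Sigma-I$ is a Hilbert--Schmidt operator.
\end{proof}

For higher orders, we need to know that rare events cannot cluster too strongly.

\begin{lemma}\label{lrare}
Let $J$ be a power of two. Let $E_1,\dots,E_J$ be equally spaced time shifts of an event of probability $p$, determined by the observations in intervals separated by gaps of length at least $Q$. Then
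\[
\PP(E_1\cup\dots\cup E_J)\ge c_0\min(1,Jp),
\]
where $c_0>0$ does not depend on $J$ or on the events. In case $(\Phi)$, the events may also depend on disjoint groups of auxiliary i.i.d.\ variables independent of $\{X_j\}$.
\end{lemma}

\begin{proof}
Let $u_J$ be the probability of the union. In case $(\Phi)$, we may assume $u_J\le1/4$. Let $\nu$ be the number of events that occur. Conditioning on the place of the $s$th occurrence gives
\[
\PP(\nu\ge s+1)\le(u_J+\varphi(Q))\PP(\nu\ge s)\le\tfrac12\PP(\nu\ge s),\qquad s\ge1.
\]
Independent auxiliary variables do not affect this estimate. Hence $Jp=\E\nu\le2u_J$.

In case $(\Psi)$, put $R=1+\chi_r(Q)$ and $\delta=1-2/r>0$. H\"older's inequality gives $u_{2j}\ge2u_j-Ru_j^{1+\delta}$. We may assume $Ru_J^\delta\le1/2$. Then $u_{2j}\ge\frac32u_j$ for $j\le J/2$, and so $Ru_{J/2^s}^\delta\le\frac12(2/3)^{s\delta}$. It follows that $u_J\ge Jp\prod_{s\ge1}\big(1-\frac14(2/3)^{s\delta}\big)$.
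\end{proof}

Let $3\le k\le m$. To every product $D$ of scale $q\ge Q$ we attach a \emph{failure event} $E_D$. In case $(\Psi)$, it is empty. In case $(\Phi)$, it is $\{v_D>w_D\}$, where the $v_D$ are auxiliary independent variables uniform on $[0,1]$. By (\ref{w}), $\PP(E_D)\le\beta(q)$. Write
\[
S_B(g)=R_B(g)+T_B(g),\qquad R_B(g)=\sum_{q\ge Q}\ \sum_{D\text{ of scale }q}\one_{E_D^c}\,S_{D\cap B}(g).
\]
Thus $T_B(g)$ is the sum over the near products and the failed products. It is a positive linear functional of $g$. For $B=[0,N)^k$, we denote it by $T_N(g)$.

\begin{lemma}\label{lmain}
Let $3\le k\le m$ and let {\rm(B$_a$)} hold for all $a<k$. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\{U_n(f)\}$ is bounded in probability for each canonical kernel of order $k$;
\item[\rm(ii)] $T_N(g)=O_P(N^{k/2})$ as $N\to\infty$, uniformly over kernels $g\ge0$ with $\|g\|\le1$;
\item[\rm(iii)] {\rm(B$_k$)} holds.
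\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for canonical $f$ with $\|f\|\le1$ and boxes of size $n$, always
\begin{equation}\label{reg}
\PP\big(|R_B(f)|>t\big)\le Cn\,t^{-2/k}.
\end{equation}
Choose $\gamma$ with $2/k<\gamma<2/(k-1)\le1$. In case $(\Psi)$, require also $\gamma r/(r-1)<2/(k-1)$; this is possible because $r>k$. Then
\[
\E\,\one_{E_D^c}|S_{D\cap B}(f)|^\gamma\le Cq^{k\gamma/2}.
\]
This follows from Lemma~\ref{lprod}, combined with (\ref{w}) in case $(\Phi)$ and with H\"older's inequality in case $(\Psi)$. Since $\gamma<1<k\gamma/2$,
\[
\E|R_B(f)|^\gamma\le C\sum_{q\le n}(n/q)\,q^{k\gamma/2}\le Cn^{k\gamma/2}.
\]
The probability in (\ref{reg}) is thus at most $\min\{1,C(nt^{-2/k})^{k\gamma/2}\}$, which gives (\ref{reg}).

\emph{{\rm(i)} implies {\rm(ii)}.} By (\ref{beta}), the probability that some product of scale $q>N^{1/3}$ in $[0,N)^k$ fails is at most
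\begin{equation}\label{large}
C\sum_{q>N^{1/3}}(N/q)\beta(q)\le C\sum_{q>N^{1/3}}q^2\beta(q)\to0
\end{equation}
in case $(\Phi)$; in case $(\Psi)$ it is zero. So only the near products and the scales $q\le N^{1/3}$ matter. Apply (\ref{hoef}) to $g$. Its term of order $k$ contributes $O_P(N^{k/2})$ to $T_N(g)$, by Lemma~\ref{lunif} and (\ref{reg}).

The constant term contributes at most $CN$ through the near products. In case $(\Phi)$, its mean contribution through the failed products is at most
\begin{equation}\label{const}
C\sum_{q\le N^{1/3}}(N/q)\,q^k\beta(q)=CN\sum_{q\le N^{1/3}}q^{k-3}\cdot q^2\beta(q)\le CN^{k/3}.
\end{equation}

Now let $|A|=a$ with $1\le a<k$, and let $D$ be a product of $q$-cells. Any two cells are equal or disjoint. So the number of ways to complete a multi-index in the projection $D_A$ to one in $D$ is constant, and $|S_D(g_A)|\le q^{k-a}|S_{D_A}(g_A)|$. Sum this over all near products and all products of scales $q\le N^{1/3}$, failed or not. For $a=1,2$, property (B$_a$) bounds the mean of the sum by
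\[
C\sum_{q\le N^{1/3}}(N/q)\,q^{k-a/2}\le CN^{k/3+1/2}\le CN^{k/2}.
\]
For $a\ge3$, property (B$_a$) and (\ref{sum}) show that the sum is $O_P(N^{a/2+(k-a)/3})$. All these estimates are uniform in $g$, and (ii) follows.

\emph{{\rm(ii)} implies {\rm(iii)}.} Choose $\lambda$ so that $\PP(T_N(g)>\lambda N^{k/2})<c_0$ for all large $N$ and all $g$ as in (ii). Let $n\ge Q$ be a power of two, and let $N\ge2n$ be large. Consider the $J=N/(2n)$ intervals $I_b=[2bn,(2b+1)n)$ contained in $[0,N)$. Shifts by multiples of $n$ preserve the cells of all lengths $q\le n$. So the variables $T_{I_b^k}(g)$ are shifts of $T_n(g)$, and by positivity each of them is at most $T_N(g)$. Lemma~\ref{lrare} now gives
\[
\PP\big(T_n(g)>\lambda N^{k/2}\big)\le2n/N .
\]
Since $N$ is an arbitrary large power of two, $\PP(T_n(g)>t)\le Cnt^{-2/k}$ for all $t>0$.

By stationarity, it suffices to prove (\ref{Bk}) for boxes $B\subset[0,n)^k$ with such $n$. For them, $|T_B(f)|\le T_n(|f|)$. Together with (\ref{reg}), this proves (B$_k$).

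Finally, (iii) obviously implies (i).
\end{proof}

\begin{lemma}\label{lL}
Let $k\ge3$. If {\rm(B$_a$)} holds for all $a\le k$, then {\rm(L$_k$)} and {\rm(AC$_k$)} hold.
\end{lemma}

\begin{proof}
Put $G_n(g)=\sum_{\jj\in[1,n]^k}g(X_\jj)$. Condition (L$_k$) can be rewritten as
\begin{equation}\label{L}
\PP(G_n(g)>t)\le Cn\,t^{-2/k}\qquad(t\ge2n^k,\ g\ge0,\ \|g\|\le1).
\end{equation}
By (\ref{hoef}),
\[
G_n(g)\le n^k+\sum_{A\ne\varnothing}n^{k-|A|}\,\big|S_{[1,n]^{|A|}}(g_A)\big| .
\]
By (\ref{Bk}), a term with $|A|=a$ exceeds $2^{-k-1}t$ with probability at most $Cn(t/n^{k-a})^{-2/a}$. For $t\ge n^k$, this is at most $Cnt^{-2/k}$. So (\ref{L}) holds.

To get (AC$_k$), we may take $\jj\in[1,n]^k$ with $n$ fixed. Null sets are covered by (AC). Sets with $F^k(A)^{-1/2}\le4n^k$ only affect the constant. For the other sets, apply (\ref{L}) with $g=F^k(A)^{-1/2}\one_A$ and $t=F^k(A)^{-1/2}/2$.
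\end{proof}

\begin{proof}[Proof of Theorem\/ {\rm\ref{t1}}]
Clearly (a) implies (b). Assume (b). Lemma~\ref{ltwo} gives (AC$_2$) and (B$_2$). Lemma~\ref{lmain} gives (B$_3$), \dots, (B$_m$) in turn, and Lemma~\ref{lL} gives (c).

Assume (c). Lemma~\ref{ltwo} gives (B$_2$). Let $k\ge3$, $g\ge0$, and $\|g\|\le1$. In case $(\Psi)$, the sum $T_N(g)$ has at most $CN$ terms, whose multi-indices are shifts of finitely many fixed ones. By (AC$_k$) and Chebyshev's inequality, each term satisfies
\[
\PP(g(X_\jj)>t)\le C\,F^k(g>t)^{1/k}\le Ct^{-2/k}.
\]
By (\ref{sum}), assertion (ii) of Lemma~\ref{lmain} holds. By induction, (B$_k$) holds for all $k\le m$. This gives (a) and (\ref{weak}). Theorem~\ref{t1} is proved.
\end{proof}

\begin{proof}[Proof of Theorem\/ {\rm\ref{t2}}]
As above, (a) implies (b), and Lemmas \ref{ltwo}, \ref{lmain}, and \ref{lL} show that (b) implies (c$'$). Under (c$'$), Lemma~\ref{ltwo} gives (B$_2$). It remains to show that (L$_k$) implies assertion (ii) of Lemma~\ref{lmain}.

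Let $g\ge0$ and $\|g\|\le1$. By (\ref{large}), we need only consider the near products and the products of scales $q\le N^{1/3}$. Choose $L$ of order $N^{1/3}$, and at most $CN/L$ overlapping intervals $I$ of length $L$, so that each of these products lies in some $I^k$. Put $G_I=S_{I^k}(g)$, and call $I$ \emph{heavy} if $G_I>2L^k$.

By (\ref{L}), $\PP(G_I\one_{\{I\text{ heavy}\}}>t)\le CLt^{-2/k}$ for all $t>0$. By (\ref{sum}), the sum of $G_I$ over the heavy intervals is $O_P(N^{k/2})$. This sum dominates the contribution to $T_N(g)$ of all products lying in heavy intervals.

Every remaining product $D$ has $S_D(g)\le2L^k$. If $D$ has scale $q$, apply (\ref{L}) to an interval of length $(4k+2)q$ containing its cells. We obtain
\begin{align*}
\E\,\one_{E_D}\min\{S_D(g),2L^k\}
&\le\int_0^{2L^k}\min\{\beta(q),\PP(S_D(g)>t)\}\,dt\\
&\le Cq^k\beta(q)+CqL^{k-2}.
\end{align*}
In the same way, a near product satisfies $\E\min\{S_D(g),2L^k\}\le CL^{k-2}$. Summing, and using (\ref{const}), we find that the remaining products contribute in mean at most
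\[
CN^{k/3}+CN^{1+(k-2)/3}\log N=o(N^{k/2}).
\]
All the bounds are uniform in $g$. Theorem~\ref{t2} is proved.
\end{proof}

\begin{proof}[Proof of Theorem\/ {\rm\ref{t3}}]
Clearly (a) implies (b).

\emph{{\rm(c)} implies {\rm(a)} and the last assertion.} We may assume that all $\mu_i$ are positive. Let $\mathbb B$ be the completion of the finitely supported sequences in the norm
\[
|x|_*=(\Gamma x,x)^{1/2}+\Big(\sum_i\mu_i|x_i|^m\Big)^{1/m}.
\]
By (\ref{dom}) and polarization, the array defines a bounded symmetric $m$-linear form $\Lambda$ on $\mathbb B$.

Let $z=(z_i)$ be a centered random sequence with covariance matrix at most $CI$ and with $\sup_i\E|z_i|^m\le C$. Its restriction $z^{(d,d']}$ to the coordinates $d<i\le d'$ satisfies
\begin{equation}\label{cut}
\E|z^{(d,d']}|_*^2\le C\varepsilon_d,\qquad\varepsilon_d=\sum_{i>d}\Gamma_{ii}+\Big(\sum_{i>d}\mu_i\Big)^{2/m}\to0 .
\end{equation}
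This applies to $z_i=e_i(X_1)$. By (\ref{var}) and Theorem~B, it also applies to $z_i=n^{-1/2}\sum_{j=1}^ne_i(X_j)$, uniformly in $n$.

In particular, the maps $e^{(d)}=(e_1,\dots,e_d,0,\dots)$ converge in $L_2(\XX,F;\mathbb B)$ to a Borel map $e$. Take the version
\[
f(t_1,\dots,t_m)=\Lambda(e(t_1),\dots,e(t_m)).
\]
It is the limit of $f_d$ in measure, and so it has expansion (\ref{series}).

For a map $u\colon\XX\to\mathbb B$, put
\[
M_n(u)=\Big|n^{-1/2}\sum_{j=1}^nu(X_j)\Big|_*+\Big(n^{-1}\sum_{j=1}^n|u(X_j)|_*^2\Big)^{1/2}.
\]
The $U$- and $V$-statistics with kernel $\Lambda(u_1(t_1),\dots,u_m(t_m))$ are at most $C\prod_lM_n(u_l)$ in absolute value. For the $V$-statistic this is immediate. For the $U$-statistic, use inclusion--exclusion as in Proposition~\ref{p1}. A block $A$ with $|A|\ge2$ is estimated by
\[
\sum_j\prod_{l\in A}|u_l(X_j)|_*\le\prod_{l\in A}\Big(\sum_j|u_l(X_j)|_*^2\Big)^{1/2}.
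\]

By (\ref{cut}), $\E M_n^2(e-e^{(d)})\le C\varepsilon_d$, while $\E M_n^2(e)$ and $\E M_n^2(e^{(d)})$ are bounded. Replacing $e$ by $e^{(d)}$ in one argument at a time, we get (\ref{tail}) for both $U_n$ and $V_n$. Proposition~\ref{p1} gives (\ref{lim}), and the same approximation gives the limit of $V_n(f)$. Under (AC), all versions of the kernel have almost surely the same $U$-statistics. This proves (a).

\emph{{\rm(b)} implies {\rm(c)}.} Suppose that (c) fails. We claim that, for every $\lambda>0$, there is a random vector $x$ in some $\mathbb R^d$, with finitely many values, such that
\begin{equation}\label{bad}
|p_f(x)|\ge\lambda,\qquad\E\,xx^{\top}\le I,\qquad\max_i\E|x_i|^m\le1 .
\end{equation}

Assume that there is no such vector for some $\lambda$. Fix $d$. The pairs $(\Gamma,\mu)$ in dimension $d$ with $\Gamma\ge0$, $\mu\ge0$, and $\operatorname{tr}\Gamma+\sum\mu_i=1$ form a compact convex set. Put $W(x)=(\Gamma x,x)+\sum\mu_i|x_i|^m$. For every finitely valued random vector with $|p_f(x)|\ge\lambda$, our assumption gives
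\[
\max_{(\Gamma,\mu)}\E W(x)=\max\Big\{\big\|\E\,xx^\top\big\|_{\rm op},\ \max_i\E|x_i|^m\Big\}\ge1 .
\]
The quantity $\E W(x)$ is affine in $(\Gamma,\mu)$ and in the law of $x$. By the minimax theorem, a single pair satisfies $W\ge1$ on the whole set $\{x\in\mathbb R^d:|p_f(x)|\ge\lambda\}$.

Let $d\to\infty$ along a subsequence for which these pairs converge entrywise. The limit has $\Gamma\ge0$, $\mu\ge0$, and $\operatorname{tr}\Gamma+\sum\mu_i\le1$. For it, $W(x)<1$ implies $|p_f(x)|<\lambda$ whenever $x$ is finitely supported. Since $|x|_*<1$ implies $W(x)<1$, homogeneity gives $|p_f(x)|\le\lambda|x|_*^m$. After rescaling $\Gamma$ and $\mu$, this is (\ref{dom}), a contradiction. The claim is proved.

We now construct a sequence violating (b). Let $\xi_j$ be uniform on $\{0,\dots,m-1\}$, let $\PP(\ell_t=l)=2^{-l}$ for $l\ge1$, and let $a_t$ be uniform on $\{\pm1/m,\pm2/m,\dots,\pm1\}$. All these variables are independent. Call $t$ \emph{full} if $j+\xi_j=t$ for all $j\in[t-m+1,t]$. Choose $n_l$ so large that, with probability at least $1/2$, there is a full $t\in[m,n_l]$ with $\ell_t=l$.

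Given these variables, draw the vectors $x^{(t)}$ independently. If $\ell_t=l$, use the law from (\ref{bad}) with $\lambda=l\,n_l^{m/2}$. The sequences $Y_t=a_tx^{(t)}$ are i.i.d., centered, and countably valued. Their covariance matrix $R$ is at most $I$, and their coordinates have $m$th absolute moments at most $1$. Let $\zeta_j$ be further independent centered Gaussian sequences with covariance $I-R$. Put
\[
X_j=(Y_{j+\xi_j},\zeta_j),\qquad e_i(y,\zeta)=y_i+\zeta_i .
\]
Then $\{X_j\}$ is stationary and $(m-1)$-dependent, and $\{e_i\}$ is an admissible system. Condition (AC) holds because the first components are countably valued, while the second ones are i.i.d.\ and independent of the first.

Take $n=n_l$, and let $t$ be the first full index in $[m,n]$ with $\ell_t=l$, if there is one. Condition on all the variables except $a_t$. Exactly $m$ observations contain $Y_t$. So, for large $d$, the quantity $n^{m/2}U_n(f_d)$ is a polynomial in $a_t$ of degree $m$ with leading coefficient $m!\,p_f(x^{(t)})$.

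By (AC), $U_n(f_d)\to U_n(f)$ almost surely along a subsequence. Each of the $2m$ values of $a_t$ has positive probability. Hence, on these values, $n^{m/2}U_n(f)$ is also a polynomial of degree $m$ with the same leading coefficient. By Lagrange interpolation, its modulus is at least $c\,|p_f(x^{(t)})|\ge c\,l\,n^{m/2}$ at one of them, where $c$ depends only on $m$. Therefore
\[
\PP\big(|U_{n_l}(f)|\ge c\,l\big)\ge\frac1{4m}\quad\text{for every }l,
\]
and (b) fails. Theorem~\ref{t3} is proved.
\end{proof}

\end{document}
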